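\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[top=3cm,bottom=3cm,left=3.25cm,right=3.25cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\spo}{sp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PG}{\mathbf{P}(G)}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\veps}{\varepsilon}

\begin{document}

\title{Limit Laws and Worst-Case Size of the Chi-Square Test\\
in Recursive Linear Models with Correlated Errors}
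\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Normal linear models given by bow-free acyclic path diagrams are almost
everywhere identifiable, and their fit is tested by comparing the likelihood
ratio statistic to a chi-square distribution. We determine how far this
approximation can fail at singular points. Every real cone defined by a
form of even degree that is nonsingular on its nontrivial zeros, and has such
zeros, occurs up to a linear factor as a tangent cone of a bow-free model
with one degree of freedom. It follows that, along convergent sequences of
true covariance matrices, the limit laws in these models are dense among the
limit laws for arbitrary hypotheses. For models with $c\ge1$ degrees of
freedom and true parameters at which the Fisher information has nullity
$\nu$, the least upper bound on the limit laws is exactly $\chi^2_{c+\nu}$.
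A critical value that is asymptotically valid for all bow-free models with
$p$ variables and one degree of freedom must be of order $p^2$, even if the
true parameter is identifiable and the covariance matrix is well
conditioned. The parametric bootstrap can also reject a true model with
probability arbitrarily close to one. We give a graphical correction to the
degrees of freedom that is asymptotically valid, uniformly on compact sets of
parameters.
\end{abstract}

\section{Introduction}

A path diagram describes a system of linear structural equations. Its
directed edges say which variables enter which equations, and its bi-directed
edges say which errors may be correlated. The diagram is a \emph{bow-free
acyclic path diagram} (BAP) if it has no directed cycle and at most one edge
between any two vertices. The parameters of a BAP model are almost everywhere
identifiable \citep{brito}, and the likelihood can be locally maximized by
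the algorithm of \citet{der}.

Once a model has been fitted, the next step is usually a test of fit
\citep{bollen}. If the BAP has $c$ pairs of non-adjacent vertices, the model
has $c$ \emph{degrees of freedom}, and the likelihood ratio statistic
$\lambda_n$ against the saturated model is compared to $\chi^2_c$. This is
the correct limit for almost every parameter value. However, \citet{der}
showed that a BAP model can have singularities, and they listed the behaviour
of likelihood ratio tests at singular points among the main challenges of
structural equation modelling. These points matter for the size of the test,
because at sample size $n$ they govern a neighbourhood of radius of order
$n^{-1/2}$. This paper determines what can happen there.

\subsection{A Motivating Example}
\label{sec:example}

Consider six measurements in time order, each depending on the previous one,
\[
1\to2\to3\to4\to5\to6 .
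\]
Allow correlation between the errors of all non-consecutive measurements,
except for $4$ and $6$. This is a BAP with one degree of freedom. Its model
contains
\begin{equation}
\label{eq:six}
\Sigma_0=\begin{pmatrix}
12&12&6&0&0&0\\
12&13&7&0&0&0\\
6&7&7&0&1&2\\
0&0&0&1&0&1\\
0&0&1&0&1&0\\
0&0&2&1&0&5
\end{pmatrix}.
\end{equation}
This matrix determines the path coefficients uniquely, as $1,1,1,-1,1$.
Nevertheless, under $\Sigma_0$ the statistic $\lambda_n$ converges in
distribution to the mixture $\frac12\chi^2_1+\frac12\chi^2_2$. The test with
nominal level $0.05$ has limiting rejection probability $0.098$. The
calculation is in Appendix~\ref{sec:proofs}.

The cause is the coefficient $\beta_{43}$. Ordinarily it is identified by
using the error $\veps_3$ as an instrument. Under $\Sigma_0$, however,
$\veps_3$ is uncorrelated with $Y_3$. The only remaining information comes
from the missing edge, which imposes the equation $(1-\beta_{43})^2=0$. The
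later variables thus evaluate a polynomial in a coefficient whose instrument
has failed. We will show that this mechanism can be made to evaluate any
polynomial, in any number of such coefficients.

\subsection{Challenges in Testing Model Fit}

Earlier work leaves room for the hope that the chi-square test of a BAP
model is at worst conservative.

\begin{enumerate}
\item[(i)] The limit of $\lambda_n$ is the squared distance from a normal
vector to the tangent cone of the model \citep{chernoff,drton}. This cone
contains the column space of the Jacobian of the parameterization
\citep[Lemma~2.4]{drton}. Hence the test is valid whenever the Fisher
information at the true parameter is nonsingular.
\item[(ii)] \citet{dfs} characterized the diagrams that are everywhere
identifiable, for which the usual asymptotics hold. They also simulated the
test at a singular point of the five-variable BAP of \citet{der}, and found
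it to be conservative.
\item[(iii)] In the homoskedastic instrumental variable model, chi-square
critical values for the subset Anderson--Rubin statistic are valid however
weak the instruments are \citep{gkmc}.
\end{enumerate}

Over-rejection is known in other classes of models. \citet{drton} gives
examples based on cusps. \citet{dovonon} show that the test of
overidentifying moment restrictions over-rejects when parameters are
identified only at second order, and they obtain half-and-half mixtures like
the one in \S\ref{sec:example}. \citet{williams} study the size of bootstrap
tests at irregular points. To our knowledge, it has not been known which of
these phenomena occur in BAP models, or how large the error can be.

\subsection{New Contribution}

Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:construction},
constructs a BAP with one degree of freedom and a prescribed singularity.
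Section~\ref{sec:limits} draws the consequences for limit laws. The cone over
any nonempty nonsingular real projective hypersurface of even degree occurs
as a tangent cone, up to a linear factor and isometrically for the Fisher
metric (Theorem~\ref{thm:cone}). Along convergent sequences of true
covariance matrices, the limit laws of these models approximate the limit law
for any hypothesis whatsoever (Theorem~\ref{thm:dense}).

Section~\ref{sec:size} treats the size of the test. We find the exact worst
case in terms of the degrees of freedom and the nullity of the Fisher
information (Theorem~\ref{thm:sharp}), and we bound the nullity by a
graphical quantity. We then show that a single missing edge among $p$
variables can act like a number of constraints of order $p^2$
(Theorem~\ref{thm:quadratic}). This is the largest possible order. Finally,
we show that the worst-case size of the parametric bootstrap test over these
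models is one (Theorem~\ref{thm:boot}).

Encoding arithmetic in geometric constraints is the idea behind the
universality theorem of \citet{mnev}, and \citet{boege} has applied it to
Gaussian conditional independence. Those constructions impose many
constraints. Here the model must be a hypersurface, and every constant in the
computation is a covariance that moves when the model is fitted. We must also
control path coefficients that diverge while the covariance matrix converges.
The construction handles this by first converting the poorly identified
coefficients into an orthogonal projection matrix, which is bounded.

\section{Normal Linear Models and Tangent Cones}

\subsection{Bow-free Acyclic Path Diagrams}

Let $G$ be a BAP with $p$ vertices. Write $\pa(i)=\{j\mid j\to i\}$ for the
parents and $\spo(i)=\{j\mid j\leftrightarrow i\}$ for the spouses of $i$. A
parameter is a pair $\theta=(B,\Omega)$ of $p\times p$ matrices, where
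$\beta_{ij}=0$ unless $j\in\pa(i)$, and $\Omega$ is positive definite with
$\omega_{ij}=0$ unless $j=i$ or $j\in\spo(i)$. The solution of $Y=BY+\veps$
with $\veps\sim\mathcal N(0,\Omega)$ has covariance matrix
\[
\Phi_G(\theta)=(I-B)^{-1}\Omega(I-B)^{-t}.
\]
The model is the image $\PG$ of $\Phi_G$. If $G$ has $c$ non-adjacent pairs,
there are $p(p+1)/2-c$ free parameters.

We will work with the residuals $(I-B)Y$. A positive definite matrix $\Sigma$
lies in $\PG$ if and only if some $B$ with the above zero pattern solves the
\emph{residual equations}
\begin{equation}
\label{eq:resid}
\big[(I-B)\Sigma(I-B)^t\big]_{ij}=0
\qquad\text{for all } i\ne j \text{ with } j\notin\spo(i).
\end{equation}
The solutions correspond one-to-one to the points of $\Phi_G^{-1}(\Sigma)$.

Let $\nu(\theta)$ be the nullity of the Fisher information at $\theta$. It
equals the dimension of the kernel of the Jacobian $d\Phi_G(\theta)$. It is
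therefore also the dimension of the solution space of \eqref{eq:resid}
linearized in $B$, with $\Sigma=\Phi_G(\theta)$ held fixed.

\subsection{The Likelihood Ratio Statistic}

Let $S$ be the empirical covariance matrix of $n$ independent centered normal
vectors. For any set $M$ of positive definite matrices, the likelihood ratio
statistic for the hypothesis $M$ is
\[
\lambda_n=n\inf_{\Sigma\in M}\rho(S,\Sigma),\qquad
\rho(S,\Sigma)=\tr(\Sigma^{-1}S)-\log\det(\Sigma^{-1}S)-p .
\]
As in the theory of weak instruments \citep{staiger}, we let the true matrix
$\Sigma_n\in M$ depend on $n$. We assume that it converges to a positive
definite matrix $\Sigma_0$. Equip the space $\mathbb S$ of symmetric matrices
with the Fisher norm $\|X\|^2=\frac12\tr[(\Sigma_0^{-1}X)^2]$. Then
$Z_n=\sqrt n(S-\Sigma_n)$ converges in distribution to a standard normal
vector. Throughout, $Z$ denotes a standard normal vector in the Euclidean
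space at hand.

Say that sets $A_n$ converge to a closed set $A$ if their distance functions
converge pointwise, and hence locally uniformly. Every sequence of sets
containing the origin has a convergent subsequence. We use the following
standard form of the theorem of \citet{chernoff}.

\begin{lemma}
\label{lem:chernoff}
If $\sqrt n(M-\Sigma_n)$ converges to $A$, then $\lambda_n$ converges in
distribution to $\dist^2(Z,A)$.
\end{lemma}

\begin{proof}
We have $\rho(S,\Sigma)=\sum_i(\mu_i-1-\log\mu_i)$, where the $\mu_i$ are the
eigenvalues of $\Sigma^{-1}S$. Since $n\rho(S,\Sigma_n)=O_P(1)$, the infimum
may be restricted to a shrinking neighbourhood of $\Sigma_0$. There
$\rho(S,\Sigma)=(1+o_P(1))\|S-\Sigma\|^2$ uniformly. Thus
$\lambda_n=\dist^2(Z_n,\sqrt n(M-\Sigma_n))+o_P(1)$.
\end{proof}

The \emph{tangent cone} $T$ of $\PG$ at $\Sigma_0\in\PG$ is the closed set of
all limits of $\tau_n(\Sigma_n-\Sigma_0)$, where $\tau_n>0$ and
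$\Sigma_n\to\Sigma_0$ in $\PG$. Because $\PG$ is semi-algebraic, the sets
$\sqrt n(\PG-\Sigma_0)$ converge to $T$ \citep[Lemma~3.3]{drton}. So every
$X\in T$ is the limit of $\sqrt n(\Sigma_n-\Sigma_0)$ for some sequence in
$\PG$, and along any such sequence
\begin{equation}
\label{eq:limit}
\lambda_n\;\longrightarrow\;\dist^2(X+Z,T)\quad\text{in distribution}.
\end{equation}

\section{Path Diagrams with a Prescribed Singularity}
\label{sec:construction}

Fix $k,l\ge1$. Let $\Gr$ be the compact manifold of $l$-dimensional subspaces
of $\R^{k+l}$, and let $P_E$ be the orthogonal projection onto $E\in\Gr$.
Call $E$ \emph{finite} if it is the row space of $(-\Theta,\,I_l)$ for some
$l\times k$ matrix $\Theta$. In that case $E^\perp$ is the row space of
$(I_k,\,\Theta^t)$.

A \emph{program of length $s$} takes a $(k+l)\times(k+l)$ matrix $P$ and
computes, for $j=1,\dots,s$,
\begin{equation}
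\label{eq:program}
t_j=b_j^tPa_j,\qquad
w_j=\alpha_{j0}+\sum_{1\le q<j}\alpha_{jq}w_q
+t_j\Big(\gamma_{j0}+\sum_{1\le q<j}\gamma_{jq}w_q\Big).
\end{equation}
The vectors $a_j,b_j$ and the numbers $\alpha_{jq},\gamma_{jq}$ are
constants, and the output is $w_s$. Every polynomial in the entries of $P$ is
the output of a program: build each monomial one factor at a time, and take a
linear combination in the last step.

\begin{theorem}
\label{thm:main}
Let $f(E)$ be the output of a program of length $s$ on input $P_E$. Suppose
that $K=\{E\in\Gr\mid f(E)=0\}$ contains a finite subspace. Then there are a
BAP $G$ with $3(2k+l+2s+2)$ vertices and one degree of freedom, a matrix
$\Sigma_0\in\PG$ with tangent cone $T$, and a surjective linear map
$\delta:\mathbb S\to\R^{k\times(k+l)}$ with the following properties.
\begin{enumerate}
\item[(i)] The points of $\Phi_G^{-1}(\Sigma_0)$ correspond one-to-one to the
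finite subspaces $E\in K$. If $df(E)\neq0$, the corresponding parameter has
$\nu(\theta)=kl-1$.
\item[(ii)] If $X\in T$, then $E\subseteq\ker\delta(X)$ for some $E\in K$.
\item[(iii)] Suppose $E\in K$ is finite and $f$ takes both signs in every
neighbourhood of $E$. Then $T$ contains every $X$ with
$E\subseteq\ker\delta(X)$.
\item[(iv)] The covariance matrix $\Psi$ of $\delta(Z)$ depends only on $k$
and $l$.
\end{enumerate}
\end{theorem}

The proof occupies the rest of this section.

\subsection{The Diagram and the Covariance Matrix}

Start from a directed acyclic graph with nodes
$1,2,3,g_1,\dots,g_s,r_1,\dots,r_s,z,o$ and edges
\[
1\to2\to3,\qquad 2\to g_j,\qquad 3\to g_j,\qquad g_j\to r_j\to z
\qquad(j=1,\dots,s).
\]
Nodes $1$ and $3$ have dimension $k$, node $2$ has dimension $l$, and all
others have dimension one. Node $1$ will supply failed instruments, so that
the coefficients at node $2$ can describe any finite subspace $E$. Node $3$
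will compute $E^\perp$, node $g_j$ the vector $P_Ea_j$, node $r_j$ the number
$t_j$, and node $z$ the numbers $w_1,\dots,w_s$.

Each node $v$ contributes three blocks of observed variables $U_v,W_v,Y_v$,
each of the dimension of $v$. The directed edges of $G$ are
\[
U_v\to W_v\to Y_v\ \text{ for every node } v,\qquad
Y_u\to Y_v\ \text{ for every edge } u\to v,
\]
where an arrow between blocks stands for all edges from the first block to
the second. The pair $Y_z,Y_o$ is left non-adjacent. Every other pair of
variables without a directed edge gets a bi-directed edge. Then $G$ is a BAP
with the stated number of vertices and one degree of freedom.

Write $\ip{\cdot}{\cdot}$ for the cross-covariance matrix of two random
vectors. To define $\Sigma_0$, take jointly normal vectors $e_v,y_v$ of the
dimension of $v$. The covariances between distinct coordinates are zero,
except that for $1\le j\le s$ and $1\le q<j$,
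\begin{equation}
\label{eq:table}
\begin{gathered}
\ip{e_2}{y_2}=I_l,\qquad
\ip{y_1}{e_3}=\ip{y_1}{y_3}=\ip{e_3}{y_3}=I_k,\\
\ip{(y_1,e_2)}{e_{g_j}}=a_j,\qquad
\ip{(y_3,y_2)}{e_{r_j}}=-b_j,\qquad
\ip{y_{g_j}}{e_{g_j}}=1,\\
\ip{e_z}{e_{r_j}}=\alpha_{j0},\qquad
\ip{y_{r_q}}{e_{r_j}}=-\alpha_{jq},\qquad
\ip{y_{r_j}}{e_{r_j}}=1,\\
\ip{e_z}{y_{g_j}}=-\gamma_{j0},\qquad
\ip{y_{r_q}}{y_{g_j}}=\gamma_{jq},\qquad
\ip{y_{r_s}}{e_o}=-1.
\end{gathered}
\end{equation}
Here $(y_1,e_2)$ and $(y_3,y_2)$ are stacked vectors of length $k+l$. Give
the coordinates of $e_1,y_1,e_2$ variance $4$ and those of $y_2$ variance
$\frac12$. The covariance matrix of these four vectors is positive definite.
Give all remaining coordinates a variance $\Lambda$. By a Schur complement
argument, the full covariance matrix is positive definite for large
$\Lambda$.

Let $\xi_v\sim\mathcal N(0,\frac12I)$ be independent of each other and of the
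above. Define $\Sigma_0$ as the covariance matrix of
\begin{equation}
\label{eq:observed}
U_v=y_v-e_v,\qquad W_v=y_v-e_v+\xi_v,\qquad Y_v=y_v+\xi_v .
\end{equation}
This transformation is invertible, so $\Sigma_0$ is positive definite.
Covariances between distinct coordinates are unchanged if each $y_v$ is
replaced by $Y_v$. Moreover, $\ip{Y_2}{Y_2}=I_l$ and $e_v=Y_v-W_v$.

\subsection{Solving the Residual Equations}

Now let the observed variables have an arbitrary positive definite covariance
matrix $\Sigma$. Compute $\ip{\cdot}{\cdot}$ under $\Sigma$, and let $e_v$
denote the linear form $Y_v-W_v$.

We first eliminate the blocks $U_v$ and $W_v$. The equations
\eqref{eq:resid} for $U_v\to W_v$ force the residual of $W_v$ to be
\[
\tilde W_v=W_v-\ip{W_v}{U_v}\ip{U_v}{U_v}^{-1}U_v .
\]
The matrix $\ip{W_v}{\tilde W_v}$ is a conditional covariance matrix and
hence invertible. Let $\Theta_v$ be the matrix of coefficients of
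$Y_{\pa(v)}$ in the equations for $Y_v$. Given $\Theta_v$, the equations for
$W_v\to Y_v$ determine the coefficients of $W_v$ uniquely. The residual of
$Y_v$ becomes
\[
\veps_v=\pi_v\big(e_v-\Theta_vY_{\pa(v)}\big),\qquad
\pi_v(\zeta)=\zeta-\ip{\zeta}{\tilde W_v}\ip{W_v}{\tilde W_v}^{-1}W_v .
\]
The linear operator $\pi_v$ depends smoothly on $\Sigma$. At $\Sigma_0$ we
have $\tilde W_v=\xi_v$, so $\pi_v$ fixes $e_v$ and $Y_{\pa(v)}$. What
remains of \eqref{eq:resid} is that $\ip{\veps_u}{\veps_v}=0$ for each edge
$u\to v$, and that $\ip{\veps_z}{\veps_o}=0$.

Name the coefficients as follows:
\begin{align*}
\veps_2&=(-\Theta_2,\,I_l)\,\pi_2(Y_1,e_2), &
\veps_3&=(I_k,\,-\Theta_3)\,\pi_3(e_3,Y_2),\\
\veps_{g_j}&=\pi_{g_j}\big(e_{g_j}-h_j^t(Y_3,Y_2)\big), &
\veps_{r_j}&=\pi_{r_j}\big(e_{r_j}-t_jY_{g_j}\big),\\
\veps_z&=\pi_z\Big(e_z-\sum_qw_qY_{r_q}\Big).
\end{align*}
Let $E$ and $E'$ be the row spaces of $(-\Theta_2,\,I_l)$ and
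$(I_k,\,-\Theta_3)$. The equations involve $\Theta_2$ and $\Theta_3$ only
through these subspaces. They therefore make sense for all subspaces $E$ and
$E'$ of dimensions $l$ and $k$. The equations for the edge $1\to2$ read
\begin{equation}
\label{eq:weak}
E\subseteq\ker\Delta(\Sigma),\qquad
\Delta(\Sigma)=\ip{\pi_1(e_1)}{\pi_2(Y_1,e_2)}\in\R^{k\times(k+l)},
\end{equation}
and $\Delta(\Sigma_0)=0$.

\begin{lemma}
\label{lem:solve}
There is a neighbourhood $\mathcal U$ of $\Sigma_0$ such that, for all
$\Sigma\in\mathcal U$ and all $E\in\Gr$, the equations for the edges other
than $1\to2$ have a unique solution $(E',h,t,w)$. It is smooth in
$(\Sigma,E)$. The resulting function
$\varphi(\Sigma,E)=\ip{\veps_z}{\veps_o}$ satisfies
$\varphi(\Sigma_0,E)=f(E)$.
\end{lemma}

\begin{proof}
First let $\Sigma=\Sigma_0$. By \eqref{eq:table}, the cross-covariance matrix
of any two of the three vectors $(Y_1,e_2)$, $(e_3,Y_2)$ and $(Y_3,Y_2)$ is
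$I_{k+l}$. The equations are therefore
\begin{align*}
2\to3:&\quad E'\perp E,\\
2\to g_j:&\quad a_j-h_j\perp E,\\
3\to g_j:&\quad h_j\perp E',\\
g_j\to r_j:&\quad b_j^th_j-t_j=0,\\
r_j\to z:&\quad \alpha_{j0}+\sum_{1\le q<j}\alpha_{jq}w_q
+t_j\Big(\gamma_{j0}+\sum_{1\le q<j}\gamma_{jq}w_q\Big)-w_j=0 .
\end{align*}
They give $E'=E^\perp$, then $h_j=P_Ea_j$, and then the values $t_j$ and
$w_j$ of \eqref{eq:program}. Finally, $\ip{\veps_z}{\veps_o}=w_s=f(E)$.

For $\Sigma$ near $\Sigma_0$, the bilinear form in the first equation is
still nondegenerate, so it determines $E'$ smoothly. The unknowns $h_j$,
$t_j$ and $w$ are then found in turn from square linear systems. At
$\Sigma_0$ each of these systems is nonsingular for every $E$. Since $\Gr$ is
compact, each remains nonsingular on a neighbourhood of $\Sigma_0$ that does
not depend on $E$.
\end{proof}

Consequently, $\Sigma\in\mathcal U$ lies in $\PG$ if and only if there is an
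$E$ with
\begin{equation}
\label{eq:normalform}
E\subseteq\ker\Delta(\Sigma),\qquad \varphi(\Sigma,E)=0,
\end{equation}
such that $E$ and $E'$ arise from matrices $\Theta_2$ and $\Theta_3$. This
last condition holds for all $(\Sigma,E)$ near $(\Sigma_0,E_0)$ when $E_0$ is
finite.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\delta$ be the derivative of $\Delta$ at $\Sigma_0$. If we change the
value of $\ip{e_1}{(y_1,e_2)}$ in the construction from zero to a small
matrix $D$, we obtain a covariance matrix $\Sigma$ that is affine in $D$ and
has $\Delta(\Sigma)=D$. So $\delta$ is surjective. The function $\Delta$
involves only the variables of nodes $1$ and $2$. Their joint distribution
under $\Sigma_0$ does not depend on the program or on $\Lambda$, which proves
(iv).

(i) At $\Sigma_0$, condition \eqref{eq:normalform} says that $f(E)=0$. This
gives the correspondence, and in particular $\Sigma_0\in\PG$. All
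coefficients other than $\Theta_2$ were found from nonsingular systems. In
the linearized equations their increments are therefore determined by the
increment of $\Theta_2$, which has $kl$ entries. Equation \eqref{eq:weak}
imposes nothing, and the last equation imposes $df=0$. Hence
$\nu(\theta)=kl-1$ if $df(E)\ne0$.

(ii) Let $\tau_n(\Sigma_n-\Sigma_0)\to X$, where $\Sigma_n\to\Sigma_0$ in
$\PG$. Choose $E_n$ satisfying \eqref{eq:normalform} for $\Sigma_n$. Along a
subsequence, $E_n\to E$ in $\Gr$. Then $f(E)=0$ by continuity of $\varphi$.
Since $\tau_n\Delta(\Sigma_n)\to\delta(X)$, we also have
$E\subseteq\ker\delta(X)$.

(iii) Among the $X$ with $E\subseteq\ker\delta(X)$, those for which
$\delta(X)$ has rank $k$ are dense. As $T$ is closed, we may assume that
$E=\ker\delta(X)$. Near $X$, the map $X'\mapsto\ker\delta(X')$ into $\Gr$ is
continuous and open. So $f(\ker\delta(X'))$ takes both signs on any small
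closed ball $\mathcal B$ around $X$. As $\tau\downarrow0$, we have
$\Delta(\Sigma_0+\tau X')/\tau\to\delta(X')$ uniformly on $\mathcal B$. For
small $\tau$, the function
\[
X'\mapsto\varphi\big(\Sigma_0+\tau X',\,\ker\Delta(\Sigma_0+\tau X')\big)
\]
is therefore continuous on $\mathcal B$ and takes both signs. Let $X_\tau$ be
a zero. Because $E$ is finite, $\Sigma_0+\tau X_\tau\in\PG$ when $\mathcal B$
and $\tau$ are small. Any limit point of $X_\tau$ as $\tau\downarrow0$ lies
in $T\cap\mathcal B$. Shrinking $\mathcal B$ gives $X\in T$.
\end{proof}

\begin{remark}
\label{rem:pad}
Variables and degrees of freedom can be added freely. Join new vertices to
each other and to all old vertices by bi-directed edges, except for $c-1$
disjoint pairs of new vertices. The new model requires that the old block lie
in $\PG$ and that $c-1$ covariances vanish. At the block-diagonal matrix
$\Sigma_0\oplus I$, the residual equations have the same solutions and the
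same nullity as before. The limit of $\lambda_n$ gains an independent
$\chi^2_{c-1}$ summand.
\end{remark}

\section{Limiting Distributions}
\label{sec:limits}

When $k=1$, we regard $\delta(X)$ as a vector $x\in\R^{l+1}$. The elements of
$\Gr$ are the hyperplanes $x^\perp$, and $x^\perp$ is finite if and only if
$x_1\neq0$. We write $|x|$ for the Euclidean norm.

\begin{theorem}
\label{thm:cone}
Let $F$ be a homogeneous polynomial of even degree on $\R^m$, $m\ge2$.
Suppose that $C=\{x\mid F(x)=0\}$ is not $\{0\}$ and that $\nabla F\ne0$ on
$C\setminus\{0\}$. Then there are a BAP $G$ with one degree of freedom and a
matrix $\Sigma_0\in\PG$ such that a linear isometry from $\mathbb S$ to
$\R^m\times\R^N$ carries the tangent cone to $C\times\R^N$. For every
$h\in C$ there is a sequence $\Sigma_n=\Sigma_0+O(n^{-1/2})$ in $\PG$,
constant if $h=0$, along which $\lambda_n$ converges in distribution to
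$\dist^2(h+Z,C)$.
\end{theorem}

\begin{proof}
Take $k=1$ and $l=m-1$. By Theorem~\ref{thm:main}(iv), the positive definite
matrix $\Psi$ is known before $f$ is chosen. Choose $R$ with $R\Psi R^t=I$
such that $F_R(x)=F(Rx)$ is not divisible by $x_1$. This is possible because
$R$ may be multiplied on the left by any orthogonal matrix, and $F$ has only
finitely many linear factors.

We have $I-P_{x^\perp}=xx^t/|x|^2$. Since $F$ has even degree, the function
\[
f(x^\perp)=F_R(x)/|x|^{\deg F}
\]
is a polynomial in $P_{x^\perp}$. Its zero set $K$ is a nonempty manifold of
dimension $m-2$, and $f$ changes sign at each of its points. The part of $K$
with $x_1=0$ has smaller dimension, so the finite subspaces are dense in $K$.
Parts (ii) and (iii) of Theorem~\ref{thm:main}, together with the closedness
of $T$, give $T=\{X\mid R\,\delta(X)\in C\}$. The vector $R\,\delta(Z)$ is
standard normal, so $R\delta$ is an isometry on the orthogonal complement of
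its kernel. This proves the first claim. The second follows from
\eqref{eq:limit}.
\end{proof}

Let $\mathcal L$ be the set of laws of $\dist^2(Z,A)$, where $A$ ranges over
all closed sets containing the origin in Euclidean spaces of all dimensions.

\begin{theorem}
\label{thm:dense}
\begin{enumerate}
\item[(i)] For any hypothesis $M$, every limit law of $\lambda_n$ along a
sequence in $M$ with a positive definite limit belongs to $\mathcal L$.
\item[(ii)] The limit laws for BAPs with one degree of freedom, along
sequences $\Sigma_n=\Sigma_0+O(n^{-1/2})$ with $\Sigma_n,\Sigma_0\in\PG$, are
weakly dense in $\mathcal L$.
\item[(iii)] If $A$ is a closed cone with $A=-A$, then the law of
$\dist^2(Z,A)$ can be approximated in (ii) using constant sequences.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Lemma~\ref{lem:chernoff} by passing to a subsequence.

For the other parts, first let $C_0\subset\R^m$, $m\ge2$, be the union of the
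lines spanned by unit vectors $v_1,\dots,v_J$, and let $h\in C_0$. Put
\[
F_\eta(x)=\prod_{j=1}^J\big(|x|^2-(v_j^tx)^2\big)-\eta|x|^{2J}.
\]
On the unit sphere, the product is nonnegative and vanishes exactly at the
points $\pm v_j$. By Sard's theorem, there are arbitrarily small $\eta>0$ for
which $F_\eta$ satisfies the assumptions of Theorem~\ref{thm:cone}. As
$\eta\to0$, the cones $C_\eta=\{F_\eta=0\}$ converge to $C_0$. Choose
$h_\eta\in C_\eta$ with $h_\eta\to h$, taking $h_\eta=0$ if $h=0$. Then
$\dist(h_\eta+Z,C_\eta)\to\dist(h+Z,C_0)$ for every value of $Z$. So the law
of $\dist^2(h+Z,C_0)$ can be approximated as required.

In (iii), we may replace $A$ by $A\times\R$ without changing the law. This
cone is a limit of finite unions of lines, and we take $h=0$.

In (ii), the set $A$ is a limit of finite subsets containing the origin, so
we may assume that it is finite. Let $C_0$ be the union of the lines spanned
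by the vectors $(\tau,a)$, $a\in A$, and let $h=(\tau,0)\in C_0$. As
$\tau\to\infty$, the sets $C_0-h$ converge to $\R\times A$. This proves (ii).
\end{proof}

\begin{example}
Fix $x>0$ and take the lattice $A=\eta\mathbb Z^m$, with $\eta$ chosen so
that $\dist^2(Z,A)$ has mean $x$. As $m\to\infty$ we can take $\eta\to0$. The
squared distance is a sum of independent terms in $[0,\eta^2/4]$, so its
variance is at most $x\eta^2/4$. Thus, for a true BAP model with one degree
of freedom, the limit law of $\lambda_n$ can be concentrated as closely as we
like around any prescribed positive number.
\end{example}

\section{The Size of the Test}
\label{sec:size}

\subsection{Fisher Information and Valid Critical Values}

The upper bound in the next theorem is the usual Jacobian bound; compare
\citet{drton} and \citet{dovonon}. The new statement is that it cannot be
improved for any $c\ge1$ and $\nu\ge0$.

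\begin{theorem}
\label{thm:sharp}
Let $c\ge1$, $\nu\ge0$ and $x>0$.
\begin{enumerate}
\item[(i)] Let $G$ be a BAP with $c$ degrees of freedom. If the true
parameters $\theta_n$ converge to a parameter $\theta_0$ with
$\nu(\theta_0)=\nu$, then
$\limsup_nP(\lambda_n>x)\le P(\chi^2_{c+\nu}>x)$.
\item[(ii)] Taking the supremum over all such $G$ and $\theta_0$,
\[
\sup_{G,\theta_0}\ \liminf_{n\to\infty}P_{\theta_0}(\lambda_n>x)
=P(\chi^2_{c+\nu}>x).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For every direction $u$ in the parameter space,
\[
\sqrt n\,\big[\Phi_G(\theta_n+u/\sqrt n)-\Phi_G(\theta_n)\big]
\longrightarrow d\Phi_G(\theta_0)u .
\]
Every subsequential limit of $\sqrt n(\PG-\Phi_G(\theta_n))$ therefore
contains the image of $d\Phi_G(\theta_0)$. This linear space has codimension
$c+\nu$, and Lemma~\ref{lem:chernoff} gives the bound.

(ii) By Remark~\ref{rem:pad}, it suffices to find examples with $c=1$ whose
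limit laws approach $\chi^2_{\nu+1}$. Apply Theorem~\ref{thm:main} with
$k=1$, $l=\nu+1$ and $f(E)=(P_E)_{11}-\eta$, where $0<\eta<1$. The zeros of
$f$ are the hyperplanes $u^\perp$ with $u\ne0$ in
\[
C_\eta=\{u\in\R^{l+1}\mid u_1^2=(1-\eta)|u|^2\}.
\]
They are all finite, and $df\neq0$ at each of them. So the nullity is
$l-1=\nu$ and $T=\delta^{-1}(C_\eta)$. The limit of $\lambda_n$ is
\[
\min_{u\in C_\eta}\,(\delta(Z)-u)^t\Psi^{-1}(\delta(Z)-u),
\]
where $\delta(Z)\sim\mathcal N(0,\Psi)$ and $\Psi$ does not depend on $\eta$.
As $\eta\to0$, the cone $C_\eta$ converges to a line in $\R^{l+1}$. Hence
this law converges to $\chi^2_l=\chi^2_{\nu+1}$.
\end{proof}

To use part (i) in practice, one needs a bound on the nullity that does not
involve the unknown parameter. Consider the vertex sets containing $i$ whose
induced subgraph is connected by its bi-directed edges and has a directed
path from each vertex to $i$. These are the vertex sets of the rooted C-trees
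of \citet{shpitser}. They are closed under unions, so there is a largest one,
$\mathcal C_i$. Define
\[
\kappa(G)=\sum_i\min\big\{|\pa(i)\cap\mathcal C_i|,\
|\spo(i)\cap\mathcal C_i|\big\}.
\]
By \citet[Theorem~2]{dfs}, $\Phi_G$ is injective if and only if every
$\mathcal C_i$ is a singleton, that is, if and only if $\kappa(G)=0$. The
next bound is a quantitative version of their rank condition. It is proved in
Appendix~\ref{sec:proofs}.

\begin{proposition}
\label{prop:kappa}
For every BAP $G$ with $p$ vertices and every parameter $\theta$, we have
$\nu(\theta)\le\kappa(G)\le(p-1)^2/4$.
\end{proposition}

Applying Theorem~\ref{thm:sharp}(i) along convergent subsequences gives a
valid test.

\begin{corollary}
\label{cor:valid}
Let $G$ be a BAP with $c\ge1$ degrees of freedom. The test that compares
$\lambda_n$ to the $1-\alpha$ quantile of $\chi^2_{c+\kappa(G)}$ has
asymptotic level $\alpha$, uniformly on compact sets of parameters. It is the
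usual test exactly when $G$ is everywhere identifiable.
\end{corollary}

\subsection{Growth with the Number of Variables}

The correction $\kappa(G)$ can be of order $p^2$. The next theorem shows that
this order is needed, even for one degree of freedom.

\begin{theorem}
\label{thm:quadratic}
Let $m\ge1$ and $p\ge15m+6$. There are a BAP $G$ with $p$ vertices and one
degree of freedom and a matrix $\Sigma_0\in\PG$ such that
\begin{enumerate}
\item[(i)] exactly one parameter is mapped to $\Sigma_0$;
\item[(ii)] the condition number of $\Sigma_0$ is bounded by an absolute
constant;
\item[(iii)] along every sequence $\Sigma_n=\Sigma_0+O(n^{-1/2})$ in $\PG$,
and for every $x$,
\[
\liminf_{n\to\infty}P(\lambda_n>x)\ge P(\chi^2_{m^2}>x).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Remark~\ref{rem:pad} we may take $p=15m+6$. Apply Theorem~\ref{thm:main}
with $k=l=s=m$ to the program
\[
t_j=P_{jj},\qquad w_1=t_1/m,\qquad w_j=w_{j-1}+t_j/m\quad(j\ge2).
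\]
The entry $(P_E)_{jj}$ is the squared length of the projection of the $j$-th
coordinate vector onto $E$. So $f$ vanishes only at
$E_0=\{0\}\times\R^m$, which is finite. This proves (i).

For (ii), take $\Lambda=4$. In \eqref{eq:table}, the pair $(e_2,y_2)$ is now
uncorrelated with all other vectors. Its covariance matrix consists of $m$
copies of one positive definite $2\times2$ matrix. Each remaining row has
diagonal entry $4$ and off-diagonal entries whose absolute values sum to at
most $3$. The eigenvalues are thus bounded above and away from zero,
uniformly in $m$. The transformation \eqref{eq:observed} applies the same
invertible $3\times3$ matrix to each triple of coordinates, so the same holds
for $\Sigma_0$.

By Theorem~\ref{thm:main}(ii), $T$ lies in the linear space
$L=\{X\mid E_0\subseteq\ker\delta(X)\}$. This space has codimension $m^2$,
because $\delta$ is surjective. For $X\in T$,
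\[
\dist^2(X+Z,T)\ge\dist^2(Z,L)\sim\chi^2_{m^2}.
\]
Part (iii) follows by applying \eqref{eq:limit} along subsequences.
\end{proof}

Combining this with Corollary~\ref{cor:valid} and
Proposition~\ref{prop:kappa} determines the order of the worst case.

\begin{corollary}
\label{cor:order}
Fix $0<\alpha<1$. Let $q_p$ be the infimum of the critical values that have
asymptotic level $\alpha$ at every fixed point of every BAP model with $p$
variables and one degree of freedom. As $p\to\infty$,
\[
\big(\tfrac1{225}-o(1)\big)p^2\le q_p\le\big(\tfrac14+o(1)\big)p^2 .
\]
\end{corollary}

\subsection{The Parametric Bootstrap}

A common response to doubts about the chi-square approximation is to simulate
from the fitted model. Let $\hat\Sigma_n$ maximize the likelihood over the
closure of $\PG$ in the positive definite cone. Such a maximizer exists
whenever $S$ is positive definite. Let $\lambda_n^*$ be the statistic for a
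sample of size $n$ from $\mathcal N(0,\hat\Sigma_n)$. The bootstrap test
rejects when $\hat p_n=P(\lambda_n^*\ge\lambda_n\mid S)\le\alpha$. As in
\citet{williams}, we evaluate it in the limiting normal experiment.

\begin{theorem}
\label{thm:boot}
For all $\alpha,\eta\in(0,1)$ there are a BAP $G$ with one degree of freedom
and a fixed matrix $\Sigma_0\in\PG$ at which
$\liminf_nP(\hat p_n\le\alpha)\ge1-\eta$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:cone} to
$C=\{(u,v)\in\R\times\R^l\mid u^2=|v|^2\}$. By the expansion in the proof of
Lemma~\ref{lem:chernoff}, $\sqrt n(\hat\Sigma_n-\Sigma_0)$ converges jointly
with $Z_n$ to the point of $T$ nearest to $Z$, which is almost surely unique.
Now apply Lemma~\ref{lem:chernoff} to the bootstrap sample, conditionally on
the data. We obtain
\[
(\lambda_n,\lambda_n^*)\longrightarrow
(D,D^*)=\big(\dist^2(Z,C),\ \dist^2(h+Z^*,C)\big)
\]
in distribution. Here $Z$ and $Z^*$ are independent standard normal vectors
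in $\R^{1+l}$, and $h$ is the point of $C$ nearest to $Z$.

We have $\dist^2((u,v),C)=(|v|-|u|)^2/2$, and both components of the nearest
point have norm $(|u|+|v|)/2$. Let $l\to\infty$. After division by $\sqrt l$,
the norms of the two components converge in probability to $(0,1)$ for $Z$,
to $(\frac12,\frac12)$ for $h$, and to $(\frac12,\frac{\sqrt5}2)$ for
$h+Z^*$. Therefore
\[
\frac Dl\to\frac12,\qquad
\frac{D^*}l\to\frac12\Big(\frac{\sqrt5-1}2\Big)^2<\frac12 .
\]
Fix $l$ so large that $P(D^*\ge D)\le\alpha\eta$. Then
$\limsup_n\mathrm E[\hat p_n]\le\alpha\eta$, and Markov's inequality
completes the proof.
\end{proof}

\section{Discussion}

Bow-freeness guarantees that parameters are identifiable almost everywhere.
By Theorem~\ref{thm:dense}, it places no restriction, up to approximation, on
the limit laws of the likelihood ratio statistic. This is so without latent
variables or feedback, and with only one edge missing. In particular, no
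critical value that depends only on the degrees of freedom is valid for all
BAPs. The difficulty concerns the global maximum of the likelihood, so a
better fitting algorithm cannot remove it. An algorithm that stops at an
inferior local maximum only makes the statistic larger.

These are worst-case results. The diagrams constructed here have many
bi-directed edges, and the failures occur at or near a null set of
parameters. For a particular diagram the correction in
Corollary~\ref{cor:valid} may be larger than necessary. We have not
characterized the individual BAPs for which the uncorrected test is valid,
and the leading constant in Corollary~\ref{cor:order} remains open.

\appendix
\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of the claims in \S\ref{sec:example}]
In \eqref{eq:six}, the blocks indexed by $\{1,2\}$ and $\{4,5,6\}$ are
positive definite and uncorrelated. The Schur complement for $Y_3$ is
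$7-4-2=1$, so $\Sigma_0$ is positive definite.

For any positive definite $\Sigma$, the residual equations for $1\to2\to3$
determine $\beta_{21}$ and $\beta_{32}$ as smooth functions of
$\sigma_{11},\sigma_{12},\sigma_{22},\sigma_{13},\sigma_{23}$. Both equal $1$
at $\Sigma_0$. Put $x=\Cov(\veps_3,Y_4)$ and $y=\Cov(\veps_3,Y_3)$, which
vanish at $\Sigma_0$. With $b=\beta_{43}$, the equation for $3\to4$ is
$x=by$.

Let $s_j=\sigma_{4j}-b\sigma_{3j}$. The three remaining equations are
\[
s_5=\beta_{54}s_4,\qquad
\sigma_{56}-\beta_{54}\sigma_{46}
=\beta_{65}(\sigma_{55}-\beta_{54}\sigma_{45}),\qquad
s_6=\beta_{65}s_5 .
\]
They imply that $b$ is a root of the quadratic
\[
Q_\Sigma(b)=s_6(s_4\sigma_{55}-s_5\sigma_{45})
-s_5(s_4\sigma_{56}-s_5\sigma_{46}).
\]
We have $Q_{\Sigma_0}(b)=(1-b)^2$. For $\Sigma$ near $\Sigma_0$, both roots
are therefore near $1$, and at these roots $s_4$ and
$s_4\sigma_{55}-s_5\sigma_{45}$ are near $1$. So each real root yields a
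unique solution $(\beta_{54},\beta_{65})$. At $\Sigma_0$ this solution is
$(-1,1)$.

Let $D$ be the discriminant of $Q_\Sigma$, and let $b_\pm$ be its roots. Near
$\Sigma_0$, the model is given by $D\ge0$ and $x\in\{b_+y,b_-y\}$. At
$\Sigma_0$, the Jacobian of $(y,x,D)$ with respect to
$(\sigma_{33},\sigma_{34},\sigma_{56})$ is triangular with diagonal
$(1,1,-4)$. So $y,x,D$ are part of a local coordinate system. Given the other
coordinates, with $D\ge0$, the equation $x=b_+y$ has a solution with
$|x|\le2|y|$ by the intermediate value theorem. Since $b_\pm\to1$ as
$\Sigma\to\Sigma_0$, the tangent cone is $\{dx=dy,\ dD\ge0\}$. This is half
of a hyperplane. The squared distance from $Z$ to it is distributed as
$Z_1^2+\max(Z_2,0)^2$, whose law is $\frac12\chi_1^2+\frac12\chi_2^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kappa}]
Number the vertices so that parents precede children. Assign to vertex $i$
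the parameters $\beta_{ij}$ and $\omega_{ij}$ and the covariances
$\sigma_{ij}$ with $j\le i$. The Jacobian of $\Phi_G$ is then block
triangular, so its nullity is at most the sum of the nullities of its
diagonal blocks.

Fix $i$. Let $J=\{1,\dots,i-1\}$ and $H=(I-B_{JJ})^{-1}$. We have
\[
\Sigma_{Ji}=H\Omega_{JJ}H^tB_{iJ}^t+H\Omega_{Ji},
\]
and $\omega_{ii}$ enters $\sigma_{ii}$ with coefficient one. The kernel of
the $i$-th block is thus isomorphic to the space of pairs
$(a,b)\in\R^J\times\R^J$, with $a$ supported on $\pa(i)$ and $b$ on
$\spo(i)$, such that
\[
\Omega_{JJ}\,u=-b,\qquad\text{where } u=H^ta .
\]
The vector $u$ determines the pair. Let $A$ be its support.

Since $u_j=a_j+\sum_{q\in J}\beta_{qj}u_q$, every $j\in A$ is a parent of $i$
or of another vertex in $A$. So $j$ has a directed path to $i$ within
$A\cup\{i\}$. If $D$ is a connected component of the bi-directed graph on
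$A$, then
\[
0<u_D^t\Omega_{DD}u_D=-u_D^tb_D ,
\]
so $D$ contains a spouse of $i$. It follows that $A\subseteq\mathcal C_i$.

If $b$ vanishes on $\mathcal C_i$, then $u^t\Omega_{JJ}u=-u^tb=0$, and so
$u=0$. If $a$ vanishes on $\mathcal C_i$, then again $u=0$, because the last
vertex $j$ of a nonempty $A$ would have $u_j=a_j=0$. Restricting either $a$
or $b$ to $\mathcal C_i$ is therefore injective on the kernel. This proves
$\nu(\theta)\le\kappa(G)$.

Finally, $\pa(i)\cap\mathcal C_i$ and $\spo(i)\cap\mathcal C_i$ are subsets
of $J$, and they are disjoint because $G$ is bow-free. Hence
$\kappa(G)\le\sum_{i=1}^p\lfloor(i-1)/2\rfloor\le(p-1)^2/4$.
\end{proof}

\end{document}
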